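# Sharp input limits for robust prescribed-time coordination of cooperative-antagonistic networks with orthogonal gains and time-varying weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how strong an actuator must be to coordinate an unknown network by a deadline. The agents are disturbed single integrators in $\mathbb R^n$. They run a common protocol, and each measures only a weighted sum of relative states. The links carry gains from a closed orthogonal group $G$ containing $-I$, with signed networks as the case $G=\{\pm I\}$. The protocol must work on every strongly connected digraph with unknown positive time-varying weights, for initial states of norm at most $R$ and disturbances of norm at most $\delta$. We prove that a bounded-input protocol meeting a deadline $T$ exists if and only if $G$ is finite. For finite irreducible $G$, the least amplitude is exactly $(\delta+R/T)/b(G)$, where $b(G)$ is an explicit geometric constant. A memoryless relay attains it, and neither memory nor a clock improves on it. For infinite $G$, any $\delta>0$ and any input bound, there is a single finite graph on which suitable weights and disturbances make every protocol diverge. The same holds for cooperative agents without a common orientation in every dimension $n\ge2$.

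## I. Introduction

In a cooperative-antagonistic network, an agent is attracted either to the state of a neighbor or to its negative [1]. Replacing the two signs by a larger group leads to gain graphs [2]. Orthogonal gains also describe cooperative agents that work in private coordinate frames. The gain group then records what the agents do not know about each other's orientation.

Prescribed-time control uses a gain that diverges at a chosen instant [3], and it was brought to consensus and containment in [4]. Zhu et al. [5], whose work is our starting point, treated arbitrary fixed signed digraphs without global information. They rejected bounded disturbances with a sliding variable built from each agent's own state. More recent distributed designs converge before the gain diverges [6]. These works aim at a deadline that does not depend on the network. The actuators, however, must also be chosen before the network is known. It is therefore natural to ask whether the input bound can be made independent of the network as well, using relative measurements alone.

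Sign feedback is the natural candidate. It gives finite-time consensus [7], and it has been studied on digraphs [8], in several dimensions [9] and under disturbances [10]. Shared reference directions are known to enlarge the class of convergent cooperative and antagonistic protocols [11].

Known limitations concern particular laws or other objectives. Cyclic pursuit of $N$ agents spirals outward once its offset angle exceeds $\pi/N$ [12]. Relative feedback limits the coherence of linear lattices [13] and the string stability of vehicle chains [14]. For a single prescribed-time loop, limits on noise tolerance and accumulated gain are given in [15], [16]. To our knowledge, the least amplitude over all distributed protocols has not been determined. The difficulty is that a controller with memory can probe its neighbors, signal through its motion, or try to learn a common orientation. A lower bound must defeat all such strategies.

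The results below concern identical agents with aggregate relative measurements, strongly connected digraphs with time-varying weights, and closed gain groups containing $-I$.

1. Prescribed-time coordination from a bounded initial set, with a network-independent input bound, is possible exactly when the group is finite. For finite irreducible groups we find the least amplitude and an optimal memoryless protocol (Theorem 3).
2. For finite irreducible groups, even bounded disagreement requires amplitude $\delta/b(G)$. For infinite groups and $\delta>0$, no amplitude suffices (Theorem 4).
3. The lower bounds come from a construction that reduces a network to experiments on one agent (Proposition 1). It needs no continuity, symmetry or finite dimension of the controller.

Time variation of the weights is used in these lower bounds. For constant weights we prove the obstruction only for memoryless protocols and $\delta>0$ (Proposition 2).

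Section II gives the preliminaries and the problem. Section III contains the main results, Section IV gives examples, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $O(n)$ is the orthogonal group. The convex hull is written $\operatorname{conv}$. The support function of a compact convex set $K$ is $h_K(\nu)=\max_{x\in K}\nu^{\rm T}x$. The lower right Dini derivative is $D_+$.

## II. Preliminaries and Problem Statement

### A. Basic Concepts of Gain Graphs

Let $G$ be a closed subgroup of $O(n)$. It is *irreducible* if its only invariant subspaces are $\{0\}$ and $\mathbb R^n$.

A *$G$-graph* is a finite digraph without loops or parallel edges, with a gain $g_{kl}\in G$ for each in-neighbor $l\in\mathscr N_k$ of each node $k$. A *$G$-network* also has piecewise continuous weights $a_{kl}(t)>0$ on its edges. No symmetry of gains or weights is assumed.

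The graph is *balanced* if $g_{kl}=Q_k^{\rm T}Q_l$ for some $Q_k\in G$. A balanced network is thus a cooperative network in which agent $k$ uses the private frame $Q_k$. As in [5], the nodes of strong components without incoming edges are *leaders*, and the others are *followers*.

For a nonempty set $O$ of unit vectors, put $O_y=\{\nu\in O:\nu^{\rm T}y>0\}$. Define
$$
\beta(O)=\inf\{\|p\|:\ p\in\operatorname{conv}O_y,\ y\in\mathbb R^n\},\qquad b(G)=\sup_{\|\nu\|=1}\beta(G\nu).\tag{1}
$$
For finite $O$, let $p(y)$ be the point of least norm in $\operatorname{conv}O_y$. Set $\phi(y)=p(y)/\|p(y)\|$, with $\phi(y)=0$ if $O_y$ is empty. Its Krasovskii regularization is
$$
\Phi_O(y)=\bigcap_{\epsilon>0}\operatorname{conv}\{\phi(y'):\|y'-y\|<\epsilon\}.
$$

### B. Useful Lemmas

**Lemma 1.** If $O$ is finite, then $\beta(O)>0$, and $\nu^{\rm T}v\ge\beta(O)$ for all $\nu\in O_y$ and $v\in\Phi_O(y)$. The supremum in (1) is attained.

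*Proof.* There are finitely many sets $O_y$, and no $\operatorname{conv}O_y$ contains zero. Hence $\beta(O)>0$. Minimality of $p(y)$ gives $\nu^{\rm T}p(y)\ge\|p(y)\|^2$ on $O_y$, so $\nu^{\rm T}\phi(y)\ge\beta(O)$. The condition $\nu^{\rm T}y>0$ is open in $y$, so this inequality passes to $\Phi_O$.

Finally, $\beta(G\nu)$ is the infimum of $\|\sum_j\lambda_jg_j\nu\|$ over convex combinations subject to the open conditions $y^{\rm T}g_j\nu>0$. It is therefore upper semicontinuous on the unit sphere. ∎

The lower bounds will be proved in two cases, each with its own constant $b$.

- **(A)** $G\ne\{I\}$ is irreducible, and $b=b(G)$.
- **(B)** $G$ is infinite, $-I\in G$, and $b=0$.

**Lemma 2.** In either case there are a compact subgroup $H\subseteq G$ and an $H$-invariant subspace $V\neq\{0\}$, with orthogonal projection $P$, such that $\sigma=2P-I$ belongs to $G$ and every $H$-orbit in $V$ has Haar average zero. In case (A), $H=G$ and $V=\mathbb R^n$. In case (B), $H=\{e^{\theta J}:\theta\in\mathbb R\}$ is a circle, and one of its elements acts as $-I$ on $V$.

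*Proof.* An infinite closed subgroup of $O(n)$ is a compact Lie group of positive dimension, so it contains a circle $H$ [17]. In case (B), let $g_0$ be the element of order two in this circle and put $V=\ker(g_0+I)$. Then $V$ is $H$-invariant and $\sigma=-g_0\in G$. In both cases $H$ fixes no nonzero vector of $V$. The average of an orbit is fixed, so it is zero. ∎

From now on, $B$ denotes the closed unit ball of $V$.

**Lemma 3.** Let $v_1,\dots,v_N\in cB$ satisfy $\operatorname{conv}\{v_l\}\supseteq\epsilon B$, where $\epsilon>0$. There are weights $a_l\ge N^{-1-2c/\epsilon}$ with $\sum a_l=1$ and $\sum a_lv_l=0$. They depend smoothly on the vectors, and equal vectors receive equal weights.

*Proof.* The function $\zeta\mapsto\log\sum_l\exp(\zeta^{\rm T}v_l)$ on $V$ has positive definite Hessian. It is at least $\epsilon\|\zeta\|$ and equals $\log N$ at zero. Its unique minimizer therefore satisfies $\|\zeta\|\le(\log N)/\epsilon$, and it is smooth in the data by the implicit function theorem. Take $a_l$ proportional to $\exp(\zeta^{\rm T}v_l)$. ∎

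### C. Problem Statement

Fix $R,T>0$ and $\delta\ge0$. The agents obey
$$
\dot x_k=u_k+d_k,\qquad \|d_k(t)\|\le\delta,\qquad \|x_k(0)\|\le R,\tag{2}
$$
where $x_k\in\mathbb R^n$ and $d_k$ is measurable. Agent $k$ measures only
$$
e_k=\sum_{l\in\mathscr N_k}a_{kl}(t)\,(g_{kl}x_l-x_k).\tag{3}
$$
For $G=\{\pm1\}$, this is the signal used by the nominal protocol of [5]. The *disagreement* is
$$
\Delta(t)=\max_{k,\ l\in\mathscr N_k}\|x_k(t)-g_{kl}x_l(t)\|.
$$
On a strongly connected signed graph, $\Delta=0$ means bipartite agreement if the graph is balanced, and $x=0$ otherwise. The agreed value may move, since (3) cannot detect a common drift.

A *history* is a pair $(e,u)$ of measurable signals on an interval $[0,\tau)$.

**Definition 1.** A *protocol of amplitude $U$* is a set $\mathscr P$ of finite-length histories with $\|u\|\le U$. It contains the empty history, is closed under restriction to shorter intervals, and satisfies the following condition.

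**(W)** For each history in $\mathscr P$ on $[0,\tau)$ and each $y\in\mathbb R^n$, there is a continuation to $[0,\infty)$ with $e(t)=y-\int_\tau^tu$ for $t\ge\tau$, all of whose finite restrictions belong to $\mathscr P$.

An *execution* is a solution of (2) and (3) in which the finite histories of every agent belong to $\mathscr P$.

Condition (W) says only that an agent facing one motionless neighbor has a motion defined for all time. Subject to this, the definition covers dynamic, adaptive, time-varying, delayed and hybrid controllers with saturated output.

A *memoryless* protocol is a relation $u\in\Phi(e)$, required almost everywhere, where $\Phi$ is bounded and upper semicontinuous with nonempty compact convex values. For such protocols, (W) holds and executions exist by the existence theorem for differential inclusions [18].

**Definition 2.** A protocol *meets the deadline* on a network if every execution satisfies $\Delta(t)=0$ at all times $t\ge T$ in its domain. Let $U^*(G)$ be the infimum of the amplitudes of protocols that meet the deadline on every strongly connected $G$-network. If there is no such protocol, $U^*(G)=\infty$.

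Our problem is to determine $U^*(G)$. Agents that measured their own states would need only the amplitude $\delta+R/T$, since each could steer to the origin.

## III. Main Results

### A. Prescribed-time coordination with a finite gain group

Let $G$ be finite with $-I\in G$. Choose a finite $G$-invariant set $O$ of unit vectors spanning $\mathbb R^n$, such as the union of the orbits of an orthonormal basis. Consider the relay
$$
u_k\in U\,\Phi_O(e_k).\tag{4}
$$
Its analysis combines the usual maximum argument for sign feedback with the lifting of signed graphs in [19].

**Theorem 1.** On every strongly connected $G$-network, every execution of (4) satisfies
$$
|\nu^{\rm T}(x_k-g_{kl}x_l)|\le2\max\{0,\ R+(\delta-\beta(O)U)t\}\tag{5}
$$
for all edges and all $\nu\in O$. In particular, (4) meets the deadline if $U\ge(\delta+R/T)/\beta(O)$.

*Proof.* Put $s_{k,\nu}=\nu^{\rm T}x_k$. Then
$$
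\nu^{\rm T}e_k=\sum_{l\in\mathscr N_k}a_{kl}\,(s_{l,g_{kl}^{\rm T}\nu}-s_{k,\nu}).\tag{6}
$$
Form an unsigned digraph in which $(l,g_{kl}^{\rm T}\nu)$ is an in-neighbor of $(k,\nu)$. Each of its edges lies on a closed walk: complete the underlying edge to a closed walk and repeat that walk $|G|$ times. The lifted digraph is therefore a disjoint union of strongly connected components.

Let $\overline s$ and $\underline s$ be the largest and smallest values on one component. They are Lipschitz. At almost every time, the derivative of $\overline s$ equals that of every maximizing $s_{k,\nu}$.

If $\overline s>\underline s$, some maximizing node has an in-neighbor with a smaller value. At that node, (6) gives $\nu^{\rm T}e_k<0$. Since $-\nu\in O$, Lemma 1 gives $\dot s_{k,\nu}\le\delta-\beta(O)U$. The same argument applies to $\underline s$. Thus $\overline s-\underline s$, which starts at no more than $2R$, has derivative at most $2(\delta-\beta(O)U)$ almost everywhere while it is positive. This proves (5). The last claim follows because $O$ spans $\mathbb R^n$. ∎

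With constant weights, connectivity can be dropped if each agent knows whether it is a leader.

**Corollary 1.** Consider any $G$-network with constant weights. Let the leaders use (4) with $U\ge(\delta+R/T)/\beta(O)$. Let the followers use (4) with an amplitude $U_F\ge(U+2\delta+2R/T)/\beta(O)$. Then, for $t\ge T$, each leader component has zero disagreement, all $e_k$ vanish, and the followers lie in the convex hull of the $G$-images of the leaders' states.

*Proof.* Theorem 1 covers the leaders. Consider a configuration with $e_k=0$ at every follower, and a convex $G$-invariant function $\psi$. If a follower maximizes $\psi(x_k)$, so do all its in-neighbors. Hence the maximum is attained at a leader.

Taking $\psi$ to be the norm shows that the leaders' states extend uniquely and linearly to such a configuration $x^*$, with $\|x_k^*(0)\|\le R$ and $\|\dot x_k^*\|\le U+\delta$. Taking $\psi$ to be the distance to the stated hull shows that each $x^*_k$ lies in it.

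Now put $s_{k,\nu}=\nu^{\rm T}(x_k-x_k^*)$. These values vanish at leaders and satisfy (6) at followers. While their maximum is positive, some maximizing node has a smaller in-neighbor. The maximum therefore decreases at rate at least $\beta(O)U_F-U-2\delta\ge2R/T$. It starts at no more than $2R$, so $x=x^*$ for $t\ge T$. ∎

**Remark 1.** For $G=\{\pm1\}$, the relay is $u_k=U\operatorname{sign}(e_k)$. Unlike the robust protocol of [5], it needs no singular gain, clock or absolute state. In return it needs the bound $R$, and it lets the agreed value move.

### B. Reduction of a network to experiments on one agent

Assume (A) or (B), take $H,V,P$ from Lemma 2, and put $L=U+\delta$.

When the weights are normalized, $x_k+e_k$ is a convex combination of the gain-transformed states. We call it the *target* of agent $k$. We will prescribe the measurements of finitely many isolated agents so that all targets stay strictly inside the convex hull of the orbits of their positions. Positive weights that produce these measurements can then be chosen afterward. The use of symmetric copies that anonymous agents cannot distinguish is classical [20], [21].

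A *reference* is a right-continuous step function $r:[0,T]\to V$ with finitely many jumps. A *response* is a map $Z$ that assigns to each reference a $U$-Lipschitz path $Z[r]:[0,T]\to V$, with $Z[r](t)$ depending only on $r|_{[0,t)}$. In particular, $z_0=Z[r](0)$ does not depend on $r$.

Every protocol defines responses. Fix one continuation in (W) for each history and each $y$. Take an agent with any past history, count time from the end of that history, and choose $\bar x\in\mathbb R^n$. Applying the fixed continuations at time zero and at the jumps of $r$ produces a history with
$$
e=r-\bar z,\qquad \bar z(t)=\bar x+\int_0^tu.\tag{7}
$$
Then $Z[r]=P\bar z$ is a response.

A *script* is a pair $(r,w)$, where $r$ is a reference and $w:[0,T]\to V$ is $\delta$-Lipschitz with $\|w(0)\|\le R$. The trajectory $x=\bar z+w$ has input $u$ and disturbance $\dot w$, and
$$
Px=Z[r]+w,\qquad x+e=r+w.\tag{8}
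$$
We call $Z[r]+w$ the *position* of the script and $r+w$ its *target*. Note that the history of the agent does not depend on $w$.

Fix an affine function $\rho$ with
$$
0<\rho(t)<R+(\delta-bU)t\qquad\text{on }[0,T].\tag{9}
$$
For a finite family $S$ of scripts, let $K_S(t)$ be the convex hull of the $H$-orbits of their positions. Call $S$ *self-supporting up to $\tau$* if there is a *margin* $\epsilon>0$ such that, for every $t\le\tau$, the set $K_S(t)$ contains the $\epsilon$-neighborhood in $V$ of $\rho(t)B$ and of every target.

**Proposition 1.** Every response admits a family that is self-supporting up to $T$.

*Proof.* Let $\mathcal I$ be the set of $\tau\in[0,T]$ up to which some family is self-supporting.

*Step 1: starting and extending a family.* Let $\rho(0)<R'<R$. Choose finitely many points $w\in RB$ whose hull contains $R'B$, and use the constant scripts $(-w,w)$. Their targets are zero. Also $K_S(0)\supseteq gz_0+R'B$ for every $g\in H$, and averaging over $H$ gives $K_S(0)\supseteq R'B$. Hence $0\in\mathcal I$.

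To *retire* a script at $\tau$, replace it on $[\tau,T]$ by the constant pair $(-w(\tau),w(\tau))$. Its position up to $\tau$ is unchanged, and its target is zero from $\tau$ on.

Positions are $L$-Lipschitz. Suppose that $S$ is self-supporting up to $\tau$ and $K_S(\tau)\supseteq(\rho(\tau)+\gamma)B$ with $\gamma>0$. Retiring all its scripts at $\tau$ makes it self-supporting up to
$$
\min\Big\{T,\ \tau+\frac{\gamma}{2(L+|\dot\rho|)}\Big\}.\tag{10}
$$
Thus $\mathcal I$ is a relatively open subinterval of $[0,T]$.

*Step 2: the largest hull.* For $t\in\mathcal I$ and unit $\nu\in V$, define
$$
h(t,\nu)=\sup_S h_{K_S(t)}(\nu),\qquad \omega(t)=\min_{\nu}h(t,\nu),
$$
where $S$ ranges over the families that are self-supporting up to $t$.

Let $t\le\tau$ with $\tau\in\mathcal I$. Any such family can be retired at $t$ and added to a family that is self-supporting up to $\tau$. The union is again self-supporting up to $\tau$. Hence, on $[0,\tau]$, the supremum may be taken over families that are self-supporting up to $\tau$.

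These families are closed under finite unions, and their support functions are uniformly Lipschitz in $(t,\nu)$. By compactness, a single family approximates $h$ uniformly on $[0,\tau]$ and the unit sphere, to any accuracy. Moreover, $h$ is $H$-invariant in $\nu$, both $h$ and $\omega$ are $L$-Lipschitz in $t$, $\omega>\rho$, and $\omega(0)\ge R$.

Suppose a script satisfies $\|r+w\|\le\omega-\epsilon$ on $[0,\tau]$ for some $\epsilon>0$. Adding it to a family that approximates $h$ within $\epsilon/2$ leaves that family self-supporting. Therefore
$$
\nu^{\rm T}\big(Z[r](\tau)+w(\tau)\big)\le h(\tau,\nu)\qquad\text{for all unit }\nu\in V.\tag{11}
$$

*Step 3: a differential inequality.* Put
$$
\mu(t)=\delta t+\min\Big\{R,\ \min_{0\le s\le t}\big(\omega(s)-\delta s\big)\Big\}.
$$
This function is Lipschitz, with $\mu(0)=R$ and $\mu\le\omega$. We claim that
$$
D_+\mu(t_0)\ge\delta-bU\qquad\text{for all }t_0\in\mathcal I,\ t_0<T.\tag{12}
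$$
If $\mu(t_0)<\omega(t_0)$, the right derivative is $\delta$. So assume $\mu(t_0)=\omega(t_0)=:\mu_0$. For $t\geq t_0$, we then have $\mu(t)-\delta t=\min_{t_0\le s\le t}(\omega(s)-\delta s)$. It suffices to prove $D_+\omega(t_0)\ge\delta-bU$.

Choose $s_i\downarrow0$ along which the difference quotients of $\omega$ tend to $D_+\omega(t_0)$. Choose unit vectors $\nu_i$ with $h(t_0+s_i,\nu_i)=\omega(t_0+s_i)$. Passing to a subsequence, assume $\nu_i\to\nu$.

Let $q(t)=\max\{0,\mu_0+\delta(t-t_0)\}$. The definition of $\mu$ gives $q(0)\le R$ and $q\le\omega$ on $[0,t_0]$. For $0<\alpha<1$ and any unit $\nu'\in V$, inequality (11) thus applies to the script $(0,\alpha q\nu')$ at time $t_0$. Write $z=Z[0](t_0)$ and let $\alpha\to1$. We obtain $\nu'^{\rm T}z+\mu_0\le h(t_0,\nu')$. Since $h(t_0,\nu_i)\le\mu_0+2Ls_i$, this gives
$$
(g\nu_i)^{\rm T}z\le2Ls_i\qquad\text{for all }g\in H.\tag{13}
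$$

Next we give the same reference to several agents near the boundary. Let $A=\sum_j\lambda_jg_j$ be a finite convex combination of elements of $H$ such that $y^{\rm T}g_j\nu>0$ for all $j$ and some $y\in V$. Scale $y$ down until $\|\mu_0g_j\nu-y\|<\mu_0$ for all $j$. Let $r=0$ before $t_0$ and $r=-y$ from $t_0$ on.

For large $i$ and $\alpha<1$ close to one, the target of the script $(r,\alpha q\,g_j\nu_i)$ has norm below $\omega$, with a positive margin, on $[0,t_0+s_i]$. Before $t_0$ this follows from $q\le\omega$. From $t_0$ on it follows from the choice of $y$ and continuity. Apply (11) in the direction $g_j\nu_i$ and let $\alpha\to1$:
$$
(g_j\nu_i)^{\rm T}Z[r](t_0+s_i)+\mu_0+\delta s_i\le\omega(t_0+s_i).
$$
The vector $Z[r](t_0+s_i)$ is the same for all $j$, and by causality it lies within $Us_i$ of $z$. Averaging over $j$ yields
$$
\frac{\omega(t_0+s_i)-\omega(t_0)}{s_i}\ge\delta-U\|A\nu_i\|+\frac{(A\nu_i)^{\rm T}z}{s_i}.\tag{14}
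$$

*Case (A).* By (13), $(g\nu)^{\rm T}z\le0$ on $H$. This continuous function of $g$ has average zero, so it vanishes. The orbit of $\nu$ spans $V$, and hence $z=0$. Now (14) gives $D_+\omega(t_0)\ge\delta-U\|A\nu\|$. The infimum of $\|A\nu\|$ over the admissible $A$ is $\beta(G\nu)\le b$, which proves the claim.

*Case (B).* Put $f_i(\theta)=(e^{\theta J}\nu_i)^{\rm T}z$. Some element of $H$ acts as $-I$ on $V$, so (13) gives $|f_i|\le2Ls_i$. The $f_i$ lie in a fixed finite-dimensional space of trigonometric polynomials. Hence $|f_i'|\le\kappa s_i$, with $\kappa$ independent of $i$.

Since $H$ does not fix $\nu$, we have $J\nu\ne0$. Take $y=J\nu$, and take elements $g_1,g_2\in H$ acting on $V$ as $e^{\theta J}$ and $-e^{-\theta J}$. As $J$ is skew-symmetric,
$$
y^{\rm T}g_j\nu=\theta\|J\nu\|^2+O(\theta^2)>0\qquad(j=1,2)
$$
for small $\theta>0$. With $A=(g_1+g_2)/2$,
$$
\|A\nu_i\|\le\theta\|J\|,\qquad (A\nu_i)^{\rm T}z=\tfrac12\big(f_i(\theta)-f_i(-\theta)\big)\ge-\kappa\theta s_i.
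$$
Let $i\to\infty$ in (14), and then let $\theta\to0$. This gives $D_+\omega(t_0)\ge\delta$ and completes the proof of (12).

*Step 4: reaching $T$.* By (12), $\omega(t)\ge\mu(t)\ge R+(\delta-bU)t$ on $\mathcal I$. By (9), there is a fixed $\gamma>0$ with $\omega\ge\rho+2\gamma$ on $\mathcal I$. For every $\tau\in\mathcal I$, Step 2 then provides a family that is self-supporting up to $\tau$ and satisfies $K_S(\tau)\supseteq(\rho(\tau)+\gamma)B$. The step in (10) therefore does not depend on $\tau$, and $T\in\mathcal I$. ∎

The next lemma makes the construction uniform over all protocols.

**Lemma 4.** For each $C\ge0$ there are an integer $M$ and an $\epsilon>0$ with the following property. Given any responses $Z_1,\dots,Z_M$ starting in $CB$, there are scripts $(r_j,w_j)$ that, with positions $Z_j[r_j]+w_j$, are self-supporting up to $T$ with margin $\epsilon$. The scripts can be taken from a fixed finite list.

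*Proof.* The $U$-Lipschitz paths starting in $CB$ form a compact space in the uniform norm. The responses form a closed subset of a product of copies of this space, indexed by the references. By Tychonoff's theorem they form a compact set.

For each response $Z$, take a family from Proposition 1, with margin $2\epsilon_Z$. The responses at distance less than $\epsilon_Z$ from $Z$ on the references of this family form an open neighborhood of $Z$. If each script is run with any response from this neighborhood, the margin is still at least $\epsilon_Z$.

Choose a finite subcover with $M_1$ members. Let $M_2$ be the largest size of the associated families, and let $\epsilon$ be the least of their $\epsilon_Z$. Among $M=M_1M_2$ responses, at least $M_2$ lie in one member of the cover. Distribute the scripts of its family among them, and give every remaining response the script $(0,0)$. ∎

It remains to assemble the isolated agents into a network.

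**Lemma 5.** Given $M$, $C>0$ and $\epsilon>0$, there are a balanced complete $G$-graph and an $a_0>0$ with the following property. Let $x_1,\dots,x_M$ satisfy (2), with histories $(e_j,u_j)$ in a protocol $\mathscr P$ and piecewise continuous targets $\xi_j=x_j+e_j\in V$. Suppose that, for a positive step function $\ell(t)$ and a positive function $\rho(t)$,

1. $\|x_j\|\le C\ell$ for all $j$;
2. $\operatorname{conv}\{gPx_j:g\in H,\ j\le M\}$ contains the $\epsilon\ell$-neighborhood in $V$ of $\rho B$ and of every $\xi_j$.

Then $\mathscr P$ has an execution on this graph, with weights in $[a_0,1]$, such that $\Delta(t)\ge2\rho(t)$.

*Proof.* Choose a finite $\epsilon/(2C)$-net $F_0\subseteq H$, and put $F=F_0\cup\sigma F_0\subseteq G$. Elements of $F$ commute with $P$ and preserve the hull in condition 2.

The agents are the pairs $k=(j,f)$ with $j\le M$ and $f\in F$. Agent $(j,f)$ has state $x_j$, input $u_j$ and disturbance $d_j$. The gain from $l=(i,f')$ to $k$ is $g_{kl}=f^{\rm T}f'$.

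Fix $k$. For every $l$, including $l=k$, put $v_l=(f'Px_i-f\xi_j)/\ell$. These vectors lie in $2CB$, and their hull contains $(\epsilon/2)B$. Lemma 3 gives piecewise continuous weights $a_{kl}\ge a_0$ of sum one with
$$
\sum_la_{kl}f'Px_i=f\xi_j.
$$
Here $a_0$ depends only on $M|F|$, $C$ and $\epsilon$.

The agents $(i,f')$ and $(i,\sigma f')$ have the same vector $v_l$, so they receive the same weight. Since $(I+\sigma)/2=P$, it follows that $\sum_la_{kl}f'x_i=f\xi_j$. Therefore
$$
\sum_{l\ne k}a_{kl}(f^{\rm T}f'x_i-x_j)=\xi_j-x_j=e_j,
$$
which is (3). Finally, $\Delta$ is the diameter of the set $\{fx_j\}$. The hull of the projection of this set onto $V$ contains $\rho B$, so $\Delta\ge2\rho$. ∎

### C. Input limits for arbitrary protocols

**Theorem 2.** Assume (A) or (B). Let $R+(\delta-bU)T>0$ and $0<\eta<1$. There are a balanced complete $G$-graph and an $a_0>0$ such that every protocol of amplitude $U$ has an execution on this graph, with weights in $[a_0,1]$, satisfying
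$$
\Delta(t)\ge2\eta\,[R+(\delta-bU)t]\qquad\text{on }[0,T].
$$

*Proof.* Take $\rho(t)=\eta[R+(\delta-bU)t]$. Let $Z$ be the response (7) with empty history and $\bar x=0$. Apply Lemma 4, with $C=0$, to $M$ copies of $Z$. By (8), the resulting trajectories satisfy Lemma 5 with $\ell=1$ and $C=R+LT$. None of the constants depends on the protocol. ∎

Theorems 1 and 2 give the main characterization.

**Theorem 3.** Let $G\subseteq O(n)$ be a closed group containing $-I$.

1. $U^*(G)$ is finite if and only if $G$ is finite.
2. If $G$ is finite and irreducible, then
$$
U^*(G)=\frac{\delta+R/T}{b(G)}.
$$
This amplitude is attained by the relay (4), with $O$ an orbit that maximizes $\beta$.

*Proof.* If $G$ is finite, Theorem 1 gives a finite amplitude. If $G$ is infinite, Theorem 2 in case (B) excludes every amplitude.

If $G$ is finite and irreducible, a maximizing orbit exists by Lemma 1, and it spans $\mathbb R^n$. Theorem 1 shows that the stated amplitude suffices. Any smaller $U$ satisfies $R+(\delta-b(G)U)T>0$, so it is excluded by Theorem 2 in case (A). ∎

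The obstruction persists when the deadline is abandoned.

**Theorem 4.** Assume (A) or (B), and let $c=\delta-bU>0$. There are a balanced complete $G$-graph and an $a_0>0$, depending only on $G$, $U$ and $\delta$, with the following property. For every $R>0$, every protocol of amplitude $U$ has an execution on this graph, with weights in $[a_0,1]$, such that
$$
\Delta(t)\ge R+ct/2\qquad\text{for all }t\ge0.
$$

*Proof.* Apply Lemma 4 with horizon $1$, initial radius $c/2$, $\rho(t)=c/4+ct$ and $C=L$. This gives $M$ and $\epsilon$.

Scaling time and space by the same factor $\ell$ preserves speeds. On any window $[t_*,t_*+\ell]$, the lemma therefore applies to responses starting in $L\ell B$. It gives scripts with $\|w(t_*)\|\le c\ell/2$, margin $\epsilon\ell$ and radius
$$
\rho(t)=c\ell/4+c(t-t_*).\tag{15}
$$

Put $\ell_0=2R/c$, $\ell_i=2^i\ell_0$, $t_i=\ell_i-\ell_0$ and $W_i=[t_i,t_{i+1})$. We use two teams of $M$ agents. On each window one team runs scripts while the other rests, and they then exchange roles. On $W_0$, the first team runs the scripts for the empty history and $\bar x=0$. The second team starts at the origin and rests.

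An agent resting on $W_i$ is run according to (7), with zero reference and $\bar z(t_i)=x(t_i)$. This determines its history up to $t_{i+1}$ and the point $\bar x=\bar z(t_{i+1})$, whatever its disturbance on $W_i$ may be. Its response on $W_{i+1}$ is thus known before that disturbance is chosen. Moreover,
$$
\|\bar x\|\le R+Lt_{i+1}\le L\ell_{i+1}.
$$

Lemma 4 now assigns the resting team its scripts for $W_{i+1}$. Each has an initial offset $w^0=w(t_{i+1})$ with $\|w^0\|\le c\ell_i$. Give the corresponding agent the constant disturbance $w^0/\ell_i$ on $W_i$, whose norm is at most $c\le\delta$. The agent reaches $\bar x+w^0$ at time $t_{i+1}$, as its script requires.

While the agent rests, its target is $w^0(t-t_i)/\ell_i$. This vector lies in $V$ and has norm at most $c(t-t_i)$. It therefore lies in the ball of radius (15) maintained by the other team.

By induction we obtain $2M$ trajectories on $[0,\infty)$. They satisfy Lemma 5 with $\ell=\ell_i$ on $W_i$ and $C=2L$. On $W_i$,
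$$
2\rho(t)\ge\tfrac c2(\ell_i+t-t_i)=\tfrac c2(t+\ell_0)=R+\tfrac{ct}2.\qquad∎
$$

**Corollary 2.** Let $G$ be finite and irreducible, with $-I\in G$. Some protocol of amplitude $U$ keeps $\Delta$ bounded in every execution on every strongly connected $G$-network if and only if $b(G)U\ge\delta$.

*Proof.* Use (5) with a maximizing orbit for sufficiency, and Theorem 4 for necessity. ∎

**Corollary 3.** Let $n\ge2$ and $U,\delta>0$. There is a finite team of cooperative agents, with private right-handed frames and a complete interaction graph, on which every protocol of amplitude $U$ has an execution whose diameter grows at least as $\delta t/2$. The weights vary within a fixed interval $[a_0,1]$ with $a_0>0$.

*Proof.* The group $SO(n)$ is irreducible and transitive on the unit sphere. The hull of an open hemisphere has points arbitrarily close to zero, so $b(SO(n))=0$. Apply Theorem 4 in case (A). ∎

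**Remark 2.** The graph in Theorem 4 is fixed before the protocol. Knowing the number of agents or the weight bounds therefore does not help.

Fast variation of the weights is not needed either. The scripts come from a finite list, so the jumps are at least a constant multiple of $\ell_0$ apart. Between jumps, the weights are smooth functions of vectors $v_l$ that range over a compact set and move at speed at most $2L/\ell_0$. For large $R$, the weights thus have arbitrarily long dwell times and vary arbitrarily slowly in between.

For memoryless protocols, an obstruction already appears with constant weights and one neighbor per agent.

**Proposition 2.** Let $G$ be closed and infinite, and let $U,\delta>0$. There are two balanced directed cycles with unit weights such that, for any $R$ and $T$, no memoryless protocol of amplitude $U$ meets the deadline on both.

*Proof.* A circle in $G$ contains an element $g\ne I$ of finite order $N$ with $\|g-I\|\le\delta/U$. Take the directed $N$-cycle with all gains $g$, and the one with all gains $g^{-1}$. Both are balanced.

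Choose $x(0)$ with $\|x(0)\|\le R$ and $gx(0)\ne x(0)$. Solve $\dot x=u\in\Phi(e)$ with $e=(g-I)x$. Giving every agent the state $x$ defines an execution on the first cycle. If the deadline is met there, then $e(T)=0$.

Put $\tilde x(t)=g\,[x(T)-x(T-t)]$. Then $\tilde x(0)=0$ and
$$
(g^{-1}-I)\tilde x(t)=e(T-t),\qquad \dot{\tilde x}(t)=u(T-t)+(g-I)u(T-t).
$$
The last term has norm at most $\delta$. Giving every agent the state $\tilde x$ therefore defines an execution on the second cycle. It has $\Delta(T)=\|e(0)\|>0$. ∎

## IV. Examples

The constants in this section are exact, so no simulation is needed.

*Example 1 (signed networks).* For $n=1$ and $G=\{\pm1\}$, we have $b(G)=1$ and $U^*=\delta+R/T$. Relative measurements then require no more input than steering to the origin with known states.

*Example 2 (planar rotations).* Let $G$ consist of the rotations by multiples of $2\pi/m$, with $m\ge4$ even. Every orbit of a unit vector is a regular $m$-gon. An open half-plane through the origin contains at most $m/2$ consecutive vertices, and $m/2$ of them span the angle $\pi-2\pi/m$. Their hull is at distance $\sin(\pi/m)$ from zero. Hence
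$$
U^*=\frac{\delta+R/T}{\sin(\pi/m)}.
$$
The factor multiplying $\delta+R/T$ is $\sqrt2$ for $m=4$ and $2$ for $m=6$, and it grows like $m/\pi$.

*Example 3 (signed permutations).* Let $G$ be irreducible with $-I\in G$. Every orbit of a unit vector contains a basis $\nu_1,\dots,\nu_n$ and its negatives. The mean of $\|\sum\pm\nu_i\|^2$ over all signs is $n$, so some choice has $\|\frac1n\sum\pm\nu_i\|\le1/\sqrt n$. These signed vectors are independent, so they lie in one open half-space. Thus $b(G)\le1/\sqrt n$.

For the group of signed permutation matrices, the orbit of a coordinate vector attains this bound. Hence $U^*=\sqrt n\,(\delta+R/T)$. Normalized componentwise sign feedback is optimal among all protocols for agents that share coordinate axes but not their order or orientation.

## V. Conclusion

We have studied identical agents with aggregate relative measurements on strongly connected networks with time-varying weights. Among closed gain groups containing $-I$, the finite ones are exactly those for which both the deadline and the input bound can be chosen independently of the network. For finite irreducible groups, a memoryless relay is optimal among all protocols. For infinite groups, arbitrarily small disturbances defeat any input bound on a suitable finite graph.

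Three questions remain open. The first is the exact amplitude for reducible finite groups, including $\{\pm I\}$ with $n\ge2$, where Theorem 1 gives the upper bound $\sqrt n(\delta+R/T)$. The second is whether memory removes the obstruction when the weights are constant or the neighbors are sensed separately. The third is the size of the smallest graph in Theorem 4, which our compactness argument does not estimate.
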